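# Universal Mini-Batch Consistency by Product Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch consistent (MBC) set encoders read a set in chunks, keep a state of fixed size, and return the same output for every partition. The standard universality theorems for such encoders let the state grow with the set, which removes the reason for using them. We ask whether one fixed pooling operation can replace all MBC architectures at a width *independent of the set size*. We prove that coordinatewise multiplication of complex vectors does so for every analytic set function computable with a finite-dimensional continuous state, under a condition that holds whenever there is a padding token. The width is also independent of the accuracy, and multiplying truncated power series gives an exact representation. We then determine when sum pooling, and hence slot-based attention, suffices: it does exactly when certain differential forms attached to the function have no periods. For smooth aggregators on $\mathbb R^m$, product pooling needs width at most $m^3$, while sum pooling needs either at most $2m$ or at least $N-1$ on sets of size $N$. The lower bound also holds for input-dependent slots.

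## 1 Introduction

Sets such as the patches of a gigapixel image are often too large to hold in memory. Andreis et al. (2021) introduced mini-batch consistency for encoders that process such sets in pieces. Willette et al. (2023) proposed Universal MBC (UMBC) encoders, which accumulate cross-attention to fixed slots and pass the result to an arbitrary set function. They proved universal approximation for sets of $N$ scalars, using features of dimension $N+1$.

Growth with $N$ is unavoidable if the target is an arbitrary continuous set function (Wagstaff et al., 2022). For large sets, however, the relevant targets are those that *some* encoder can compute in bounded memory. That encoder might use a nonlinear merge, a gated recurrence, or slots that move as the data arrive. Does a single layer match all of these, still in bounded memory?

Two existing questions lead here. Willette et al. (2023) ask whether input-dependent slots would increase expressive power. Ong and Veličković (2022) learn the aggregator itself, and report finding no construction that enforces associativity without losing expressivity.

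We show that, under regularity assumptions, the layer

$$A\longmapsto \rho\Big(\prod_{x\in A}\phi(x)\Big),\qquad \phi(x)\in\mathbb C^w, \tag{1}$$

with the product taken coordinatewise, is universal in this sense. It is MBC for every choice of $\phi$ and $\rho$. It does not reduce to sum pooling by taking logarithms, because a feature that winds around zero has no continuous logarithm. Our contributions are these.

- We prove that product pooling approximates every persistent analytic set function of finite memory, at a width independent of set size and accuracy (Theorem 3.4).
- We characterize the functions in this class for which sum pooling suffices. It always suffices for scalar elements, and can fail in dimension two (Theorem 3.6).
- For smooth aggregators we bound the width by the state dimension alone, and show that input-dependent slots cannot replace products (Theorem 3.9).
- We show that neither universality theorem holds without regularity assumptions (Section 4).

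## 2 Related Work

**Set Encoding.** Zaheer et al. (2017) proved universality of sum pooling. Width $2Nd+1$ suffices for $N$ points in $\mathbb R^d$ (Amir et al., 2023). Lower bounds growing with $N$ are given by Wagstaff et al. (2022), using the Borsuk–Ulam theorem, and by Syed et al. (2026). These results concern all continuous targets. They do not say what width is needed when the target itself has bounded memory.

**Mini-Batch Consistency and Learned Aggregation.** Cohen-Karlik et al. (2020) and Ong and Veličković (2022) encourage consistency by regularization. Tokar and Sanner (2026) conjugate the mean by an invertible network, which still accumulates a sum. Multiplicative pooling has been used before, for example with real signs by Wu et al. (2026); our contribution is its universality. The closest result in spirit is the reduction of turnstile streaming algorithms to linear sketches (Li et al., 2014). That result counts bits and relies on deletions, which are unavailable here.

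**Mathematical Background.** Bounding communication by a rank of derivatives goes back to Abelson (1980). Lemma 3.5 resembles the Darmois–Koopman–Pitman argument for sufficient statistics, and our sums of integrals are modeled on the Abel–Jacobi map. Lemma A.3 adapts the bisection argument of Hobby and Rice (1965). For smooth aggregators we use an auxiliary normal form. Monoids on manifolds were studied by Mostert and Shields (1959). For polynomial laws, Arzhantsev et al. (2020) split off the additive factor and give a classification up to dimension three. Obtaining polynomial coordinates from a contraction is an idea of Sternberg (1957); see also Grabowski and Rotkiewicz (2012).

*Table 1. Widths established in this paper. Here $m$ is the memory of the target and $N$ is the set size.*

| Target | Sum pooling (DeepSets, UMBC) | Product pooling |
|---|---|---|
| Analytic, persistent, finite memory | finite iff no phase | finite |
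| Smooth aggregator, no element of order 3 | $\le 2m$ | $\le m$ |
| Smooth aggregator with an element of order 3 | $\ge N-1$ | $\le m^3$ |
| Continuous, finite memory | can be infinite | can be infinite |

## 3 Method

This section defines the model and states the results. The proofs are in Appendix A.

### 3.1 Preliminaries

Let $X=\mathbb R^d$. Inputs are finite nonempty multisets of points of $X$, which we also write as tuples, and $A+C$ denotes their union. A *set function* $f$ restricts to a continuous symmetric map $X^n\to\mathbb R^{d_y}$ for every $n\ge1$. It is *analytic* if all these maps are real analytic.

**Definition 3.1 (Memory).** A set function has *memory $m$* if for each $n$ there is a continuous $E_n:X^n\to\mathbb R^m$ such that $E_n(A)=E_n(A')$ implies $f(A+C)=f(A'+C)$ for every multiset $C$, possibly empty.

This covers every continuous MBC encoder with an $m$-dimensional state. It also covers every continuous recurrent network with such a state whose output is permutation invariant, even if the state depends on the order.

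**Definition 3.2 (Width).** Let $K\subset X$ be compact. The *product width* of $f$ on $K$ is the least $w$ with the following property. For every $N$ and $\varepsilon>0$ there are continuous $\phi:K\to\mathbb C^w$ and $\rho$ such that (1) is within $\varepsilon$ of $f(A)$ for all $A$ in $K$ of size at most $N$. The *sum width* is defined in the same way using $\rho(\sum_{x\in A}\phi(x))$ with $\phi:K\to\mathbb R^w$. Either width may be infinite.

The maps $\phi,\rho$ may depend on $N$ and $\varepsilon$, but $w$ may not. By compactness they can be replaced by multilayer perceptrons without changing $w$.

The state that UMBC accumulates, consisting of attention numerators and normalizers, is a sum pooling. Conversely, constant attention scores give any sum pooling. Product pooling contains sum pooling by exponentiation.

**Definition 3.3 (Persistence).** A set function is *persistent* if, whenever $|A|=|A'|$ and $f(A)\ne f(A')$, there is a nonempty $C$ with $f(A+C)\ne f(A'+C)$.

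Persistence excludes only information that is erased by every possible continuation. It holds if there is a *padding token*, meaning a point $e\in X$ with $f(A+e)=f(A)$ for all $A$.

### 3.2 Universality of Product Pooling

**Theorem 3.4.** *Let $f$ be analytic and persistent with memory $m$, and let $K\subset X$ be compact.*

1. *The product width of $f$ on $K$ is finite.*
2. *There are an integer $w$, a continuous $\phi:K\to(\mathbb C[t]/(t^{2m+1}))^w$, and a map $\rho$ such that $f(A)=\rho(\prod_{x\in A}\phi(x))$ exactly, for multisets $A$ in $K$ of every size. For each $N$, the map $\rho$ is continuous on the pooled values of multisets of size at most $N$.*

Networks built from sigmoid or tanh gates and softmax attention have analytic outputs. An arbitrary continuous elementwise feature extractor may precede $f$, since it can be absorbed into $\phi$.

The proof starts by showing that bounded memory forces additivity at the level of derivatives. A property is *generic* if it holds outside the zero set of a nonzero analytic function. A *meromorphic form* is a quotient $\eta/h$ of an analytic 1-form on $X$ by a nonzero analytic function. It is *regular* at the points where it extends analytically.

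**Lemma 3.5.** *Let $f$ be as in Theorem 3.4. For each multiset $B$, possibly empty, there is a unique space $W_B$ of closed meromorphic forms, of dimension at most $m$, with the following property. For generic $A=(x_1,\dots,x_n)$ of each size, the derivatives of all the maps $A\mapsto f(A+B+C)$ in a direction $(v_1,\dots,v_n)$ vanish if and only if*

$$\sum_i\omega_{x_i}(v_i)=0\quad\text{for all }\omega\in W_B. \tag{2}$$

One would like to pool the integrals of these forms. There are three obstacles.

First, the level sets of the summed integrals can be disconnected. We connect them by adding auxiliary points, and then use analyticity to remove those points. Second, the integrals can be multivalued, and this is where complex features enter. Third, the forms can have poles. We show that at most $m$ elements of a multiset lie on poles that still matter, however large the multiset is, and a truncated series records those elements.

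The training method of Willette et al. (2023) carries over to (1). By the product rule, the encoder gradient is the sum over chunks of the gradient with all other chunks held fixed. Differentiating one uniformly chosen chunk and multiplying by the number of chunks is therefore unbiased.

### 3.3 When Sum Pooling Suffices

Let $U_B$ be the open set on which all forms in $W_B$ are regular. We say that $f$ *has a phase* if, for some $B$, a form in $W_B$ has nonzero integral around a loop in $U_B$. For example, $f(A)=\prod_{z\in A}z$ on $\mathbb C$ has $W_\emptyset=\operatorname{span}(d\log|z|,\,d\arg z)$, so it has a phase.

**Theorem 3.6.** *A persistent analytic set function of finite memory has finite sum width on every compact set if and only if it has no phase.*

Loop integrals vanish in open subsets of $\mathbb R$, which gives the following.

**Corollary 3.7.** *If $d=1$, every persistent analytic set function of finite memory has finite sum width on every compact set. This fails for $d=2$.*

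### 3.4 Explicit Widths for Smooth Aggregators

**Definition 3.8.** A *smooth aggregator* is a commutative and associative $C^\infty$ operation $\oplus$ on $\mathbb R^m$ with an identity $e$. Its set function is $f(A)=\bigoplus_{x\in A}x$.

These are the conditions under which a smooth merge is consistent for every feature extractor and every merge order, with empty chunks allowed.

To model input-dependent slots, we define a *multi-round network*. It computes

$$s_j=\sum_{x\in A}\phi_j(x,s_1,\dots,s_{j-1}),\qquad j=1,\dots,T,$$

with continuous $\phi_j$, and outputs a function of $(s_1,\dots,s_T)$. Its *total width* is $\sum_j\dim s_j$. This includes iterated Slot Attention (Locatello et al., 2020) with a fixed initialization.

**Theorem 3.9.** *Every smooth aggregator on $\mathbb R^m$ has product width at most $m^3$ on every compact set. Moreover:*

1. *If $x\oplus x\oplus x=e$ only for $x=e$, then on every compact set the sum width is at most $2m$ and the product width is at most $m$.*
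2. *Otherwise there are a compact $K$ and $\varepsilon>0$ such that, for every $N$, a multi-round network with error less than $\varepsilon$ on all multisets of size $N$ in $K$ has total width at least $N-1$.*

Thus one exactly associative layer of polynomial width approximates all smooth aggregators. This supplies, in the smooth case, the construction sought by Ong and Veličković (2022).

## 4 Examples

### 4.1 Polynomial Functions of Bounded Memory

**Setup.** Fix $n$ and let $X=\mathbb C$. Define $f=(f^1,\dots,f^n)$ by

$$f^i(A)=\prod_{x\in A}g_i(x),\qquad g_i(x)=\prod_{j=1}^n(1-x/j)^{(i-j)^2}.$$

The point $0$ is a padding token. The values of $f$ lie in the closure of $\{(ab^ic^{i^2})_{i\le n}:a,b,c\in\mathbb C^*\}$. This is a semialgebraic set of real dimension at most six, on which a generic linear map to $\mathbb R^{13}$ is injective. Since $f(A+C)=f(A)f(C)$, the function has memory 13.

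**Results.** The width in Theorem 3.4, unlike that in Theorem 3.9, cannot be bounded in terms of $m$ and $d$.

**Theorem 4.1.** *The product width of this function on $\{|x|\le n+1\}$ is at least $\log_2n$.*

### 4.2 Continuous Functions of Bounded Memory

**Setup.** Form a chain of discs $S$ from the pairs $(i,z)$ with $i\ge1$ and $|z|\le1$. Identify $(i,0)$ with $(i+1,1)$ and add a limit point $\infty$. Embed $S$ in $\mathbb C\times\mathbb R$ by $(i,z)\mapsto2^{-i}(1+z,1+|z|)$ and $\infty\mapsto0$.

Within a disc, multiply as complex numbers. Let elements of later discs absorb those of earlier discs, and let $\infty$ absorb everything. This is a continuous commutative monoid.

Define a continuous map $\pi:\mathbb C\times\mathbb R\to S$ as follows. As $t$ increases from $2^{-i}$ to $2^{1-i}$, the point $\pi(z,t)$ moves piecewise linearly in disc $i$. It starts at $0$, passes through $z/\max(1,|z|)$ at the midpoint, and ends at $1$. Put $\pi=(1,1)$ for $t\ge1$ and $\pi=\infty$ for $t\le0$. Then $f(A)=\prod_{x\in A}\pi(x)$ has memory 3 and a padding token.

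**Results.** Analyticity in Theorem 3.4 cannot be replaced by continuity.

**Theorem 4.2.** *This function has infinite product width on $\{|z|\le1\}\times[0,1]$.*

## 5 Limitations and Future Work

Our results concern state dimension in exact arithmetic. They do not bound the size or conditioning of $\phi$ and $\rho$, and we have not tested whether training finds these representations.

We do not know whether persistence can be removed from Theorem 3.4, or whether the exponent three in Theorem 3.9 is optimal. Piecewise linear merges and approximately consistent encoders are not covered.

## 6 Conclusion

Complex product pooling matches every persistent analytic encoder of bounded memory, and every smooth aggregator, at a width independent of the set size. Within these classes, attention to slots does the same exactly when the target has no phase.

## A Proofs

### A.1 Three Elementary Lemmas

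**Lemma A.1 (Decoding).** *Let $\Pi$ and $f$ be continuous maps from a compact metric space to Euclidean spaces. If $\Pi(a)=\Pi(b)$ implies $\|f(a)-f(b)\|<\varepsilon$, then $\|\rho\circ\Pi-f\|<\varepsilon$ for some continuous $\rho$.*

*Proof.* By compactness there is $\eta>0$ such that $\|\Pi(a)-\Pi(b)\|<\eta$ implies $\|f(a)-f(b)\|<\varepsilon$. Cover the image of $\Pi$ by finitely many $\eta$-balls centered at points $\Pi(a_i)$. Take a subordinate partition of unity $(\lambda_i)$, put $\rho=\sum_i\lambda_if(a_i)$, and extend by Tietze's theorem. ∎

**Lemma A.2 (Exceptional elements).** *Let $Z$ be closed in an open set $\Omega\subset\mathbb R^d$, and let $\vartheta:\Omega\setminus Z\to(\mathbb C^*)^s$ be continuous. For each $k$ there are finitely many continuous features $\Omega\to\mathbb C[t]/(t^{k+1})$ with the following property. If their products over $A$ and $A'$ agree and $|A\cap Z|\le k$, then*

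$$A\cap Z=A'\cap Z\qquad\text{and}\qquad\prod_{A\setminus Z}\vartheta=\prod_{A'\setminus Z}\vartheta.$$

*Proof.* Put $h=\min(1,\operatorname{dist}(\cdot,Z))/(1+\|\vartheta\|)$. Both $h$ and $h\vartheta$ extend continuously by zero to $Z$. Use the features

$$h+t,\qquad h\vartheta_l+t\quad(l\le s),\qquad h+t\exp(x^\alpha)\quad(1\le|\alpha|\le k). \tag{3}$$

If $\nu=|A\cap Z|$, the product over $A$ of such a feature $hu+tv$ has lowest term

$$t^\nu\prod_{A\cap Z}v\prod_{A\setminus Z}hu.$$

The first feature therefore detects whether $\nu\le k$, and in that case determines $\nu$ and $\prod_{A\setminus Z}h$. The others determine $\prod_{A\setminus Z}\vartheta$ and the power sums of $A\cap Z$ up to degree $k$. By Newton's identities, these power sums determine every one-dimensional projection of $A\cap Z$, and hence $A\cap Z$ itself. ∎

**Lemma A.3 (Halving).** *For a multi-round network of total width $w$ on $\mathbb R/\mathbb Z$, there are $\theta,\theta'\in[0,1]^{w+2}$ with the same pooled vectors and $\sum\theta'_i-\sum\theta_i=1/2$. For a single round and any $k\ge1$, there are such tuples of size $(w+2)^k$ with difference $2^{-k}$.*

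*Proof.* For $v\in\mathbb R^{w+2}$ with $\|v\|_1=1$, put $t_j=\sum_{i\le j}|v_i|$ and $\theta(v)=(t_0,\dots,t_{w+1})$. Let $\Phi_v:\mathbb R/\mathbb Z\to\mathbb R^w$ collect the features of all rounds, with the pooled vectors fixed at their values on $\theta(v)$. The map

$$v\longmapsto\Big(\sum_j\operatorname{sign}(v_j)\big(\Phi_v(t_j)-\Phi_v(t_{j-1})\big),\ \sum_jv_j\Big)\in\mathbb R^{w+1}$$

is continuous and odd. By the Borsuk–Ulam theorem it has a zero $v$.

The increments of $\Phi_v$ sum to zero around the circle. Hence the increments with $v_j>0$ sum to zero, and their intervals have total length $1/2$. Obtain $\theta'$ from $\theta=\theta(v)$ by replacing $t_{j-1}$ with $t_j$ whenever $v_j>0$. The sums of $\Phi_v$ over $\theta$ and $\theta'$ agree, so the pooled vectors agree by induction on the round.

For a single feature map $\Phi$, suppose that $\theta,\theta'$ work for $k$. The map $\tau\mapsto\sum_i\Phi(\theta_i+\tau(\theta_i'-\theta_i))$ takes equal values at $0$ and $1$. Applying the first statement to it gives the tuples for $k+1$. ∎

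### A.2 Proof of Lemma 3.5

Write $A\sim A'$ if $|A|=|A'|$ and $f(A+C)=f(A'+C)$ for all $C$. This relation is preserved by adding a common multiset.

**Cancellation.** *If $A+\Gamma\sim A'+\Gamma$ for all $\Gamma$ in a nonempty open subset of $X^l$, then $A\sim A'$.* Indeed, analyticity gives $f(A+C)=f(A'+C)$ whenever $|C|\ge l$. Persistence lowers $l$ by one, and we repeat.

Call the scalar components of the maps $A\mapsto f(A+B+C)$ the *observables over $B$*. Let $\mathcal N_B(A)$ be the common kernel of their differentials in the tangent space $T_A$ at the tuple $A$. Viewing $T_A$ inside $T_{A+\Gamma}$, we have

$$\mathcal N_B(A)\subset\mathcal N_{B+\Gamma}(A)=\mathcal N_B(A+\Gamma)\cap T_A. \tag{4}$$

The codimension of $\mathcal N_B(A)$ is at most $m$. Otherwise $m+1$ observables would be jointly injective on a small $(m+1)$-dimensional disc. Then $E_n$ would be injective there too, contradicting invariance of domain.

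For each size, the codimension is maximal at generic $A$. Near such a tuple, $\mathcal N_B$ is the tangent distribution to the fibers of a submersion formed from finitely many observables.

**Step 1: equality holds in (4) for generic $(A,\Gamma)$.** Fix $|A|$. The generic dimension of $\mathcal N_{B+\Gamma}(A)$ is bounded and nondecreasing in $l=|\Gamma|$. It suffices to treat an $l$ at which it is maximal. For generic $(A,\Gamma,\Gamma')$ with $|\Gamma'|=l$, inclusion and equality of dimensions give

$$\mathcal N_{B+\Gamma}(A)=\mathcal N_{B+\Gamma+\Gamma'}(A)=\mathcal N_{B+\Gamma'}(A).$$

So on a small product of open sets this distribution is independent of $\Gamma$. If $A,A'$ lie on the same local leaf, then $A+B+\Gamma\sim A'+B+\Gamma$ for an open set of $\Gamma$. Cancellation gives $A+B\sim A'+B$. The leaf is therefore tangent to $\mathcal N_B$, which proves equality.

**Step 2: construction.** Let $r\le m$ be the largest codimension of $\mathcal N_B$ over tuples of all sizes, attained at size $l$. By Step 1, for generic $(A,\Gamma)$ with $|\Gamma|=l$, both $T_A/\mathcal N_B(A)$ and $T_\Gamma/\mathcal N_B(\Gamma)$ inject into $T_{A+\Gamma}/\mathcal N_B(A+\Gamma)$. The second injection is onto, by maximality of $r$. By Baire's theorem we can fix $\Gamma$ so that this holds for generic $A$ of every size.

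Choose a complement $P$ of $\mathcal N_B(\Gamma)$ in $T_\Gamma$. For generic $x$ and each $v\in T_x$, there is a unique $\omega_x(v)\in P$ with $v-\omega_x(v)\in\mathcal N_B(x+\Gamma)$. Choose a vector $F$ of $r$ observables of $x+\Gamma$ such that $\partial_PF$ is invertible for some $x$. Then $\omega=(\partial_PF)^{-1}\partial_xF$, so $\omega$ is meromorphic. Let $W_B$ be the span of its components.

For generic $A$, (4) shows that $v\in T_A$ is congruent to $\sum_i\omega_{x_i}(v_i)$ modulo $\mathcal N_B(A+\Gamma)$. The two injections now give (2).

**Step 3: uniqueness and closedness.** For a finite-dimensional space $W$ of meromorphic forms, define $\sigma:T_A\to W^*$ by $\sigma(v)(\omega)=\sum_i\omega_{x_i}(v_i)$. Call $A$ *full for $W$* if $W$ is regular at its points and $\sigma$ is onto. Generic tuples of size at least $\dim W$ are full.

Use a generic tuple that is full for $W_B+W_{B+y}$. By (2) and (4), every functional that annihilates $W_B$ annihilates $W_{B+y}$. Hence

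$$W_{B+y}\subset W_B. \tag{5}$$

The same argument, applied to two candidates for $W_B$, proves uniqueness.

Finally take a generic $(x,\Gamma,\Gamma')$ with $\Gamma$ and $\Gamma'$ full for $W_B$. Given $a,b\in T_x$, there are vectors of the form $(a,*,0)$ and $(b,0,*)$ in $\ker\sigma=\mathcal N_B$. This distribution is integrable, so $d\sigma$ vanishes on the pair. This says that $d\omega_x(a,b)=0$ for all $\omega\in W_B$. ∎

### A.3 Proof of Theorem 3.4

For a space of closed forms, a neighborhood of a full tuple $\Gamma$ has coordinates $(p,p')$ in which $\sigma=dp$. Write $\Gamma^\xi$ for the tuple obtained by adding a small $\xi$ to $p$. Local primitives give the following fact.

**Absorption.** *If the forms are regular at the points of $A$, then every tuple near $(A,\Gamma)$ is joined to some $(A,\Gamma^\xi)$ by a short path with $\int\sigma=0$.*

**Lemma A.4.** *If $A,A'$ are joined by a piecewise smooth path in $U_B^n$ with $\int\sigma=0$ in $W_B^*$, then $A+B\sim A'+B$.*

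*Proof.* Let $a(t)$ be the integral of $\sigma$ up to time $t$, and fix a full tuple $\Gamma$. Take $L$ large and any $\Gamma_1,\dots,\Gamma_L$ near $\Gamma$. While $A$ follows its path, move each $\Gamma_j$ to $\Gamma_j^{-a(t)/L}$. These auxiliary tuples return to their starting positions.

The combined velocity lies in $\ker\sigma$. Every combined tuple is full, so $\ker\sigma$ varies continuously near it. The velocity is thus a limit of vectors in $\ker\sigma=\mathcal N_B$ at generic tuples, and lies in $\mathcal N_B$ itself. Hence

$$A+B+\sum_j\Gamma_j\sim A'+B+\sum_j\Gamma_j.$$

The tuple $(\Gamma_1,\dots,\Gamma_L)$ ranges over an open set, so cancellation applies. ∎

**Lemma A.5.** *At most $m$ elements of any multiset $A$ lie outside $U_A$.*

*Proof.* We first show that $W_{B+y}=W_B$ implies $y\in U_B$. Choose a generic full $\Gamma$, so that (2) describes $\mathcal N_{B+y}(\Gamma)$ and also describes $\mathcal N_B(x+\Gamma)$ for generic $x$. Choose $P\subset T_\Gamma$ on which $\sigma$ is an isomorphism.

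Since $P\cap\mathcal N_{B+y}(\Gamma)=0$, there is a vector $F$ of observables of $x+\Gamma$ over $B$ with $\partial_PF$ invertible at $x=y$. For generic $x$ near $y$, (2) gives

$$\sigma|_{T_x}=\sigma|_P\,(\partial_PF)^{-1}\partial_xF.$$

The right side is analytic at $y$, so $y\in U_B$.

Now insert the elements of $A$ one at a time. By (5), $U_B\subset U_A$ for every partial multiset $B$. So each element outside $U_A$ lowers $\dim W_B$, which is initially at most $m$. ∎

**Finitely many polar sets.** Let $\Omega$ be an open ball containing $K$, and let $W=W_\emptyset$. For a subspace $W'\subset W$, let $Z(W')$ be the set of points of $\Omega$ at which some form in $W'$ is not regular.

The forms in $W$ have a common denominator $h$ and extend meromorphically to a complex neighborhood of $\overline\Omega$. Their polar sets are unions of irreducible components of $\{h=0\}$, and only finitely many components meet $\overline\Omega$. The sets $Z(W')$ therefore form a finite family $\mathcal Z$, which is closed under unions.

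For $Z\in\mathcal Z$, the set $U=\Omega\setminus Z$ is bounded and semianalytic. It is thus a union of open simplices in a finite triangulation (Łojasiewicz, 1964). In particular, it has finitely many components and finitely generated first homology.

**Features for one polar set.** Let $W^Z$ consist of the forms in $W$ that are regular on $U$. For multisets in $U$, write $D\approx D'$ if, after reordering, they are joined by a path in $U^n$ with $\int\sigma=0$ in $(W^Z)^*$. This is an equivalence relation compatible with unions.

Choose loops $\gamma_l$ forming a basis of $H_1(U;\mathbb Z)$ modulo torsion. Choose smooth maps $g_l:U\to S^1$ with the dual winding numbers, each constant outside the component of $\gamma_l$. Each form in a basis of $W^Z$ can be written as $\sum_lc_l\,d\arg g_l+d\psi$. Let $\vartheta$ consist of

- the functions $\exp(\mathbf 1_V)$, for the components $V$ of $U$;
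- the maps $g_l$;
- the functions $\exp\psi$, one for each basis form.

Suppose $\prod_D\vartheta=\prod_{D'}\vartheta$. Then $D$ and $D'$ have the same number of points in each component, so they can be joined by paths. The total integral of each $d\arg g_l$ along these paths lies in $2\pi\mathbb Z$. Adding loops in the occupied components makes all these integrals zero. The total integral of each $d\psi$ is also zero. Hence $D\approx D'$.

Let $\phi$ collect the features of Lemma A.2, with $k=2m$, for all $Z\in\mathcal Z$.

**The pooled features determine $f$.** Suppose $\prod_A\phi=\prod_{A'}\phi$. Put $Z_1=Z(W_A)$, $Z_2=Z(W_{A'})$ and $Z=Z_1\cup Z_2$. Lemma A.5 gives $|A\cap Z_1|\le m$ and $|A'\cap Z_2|\le m$. Lemma A.2 for $Z_2$ then gives $|A\cap Z_2|\le m$, so $|A\cap Z|\le2m$. Applying Lemma A.2 for $Z$, we obtain

$$A=S+D,\qquad A'=S+D',\qquad D\approx D'.$$

Both $W_A$ and $W_{A'}$ lie in $W^Z$. By Lemma A.4, multisets related by $\approx$ become related by $\sim$ after adding either $A$ or $A'$.

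Choose $\Gamma$ in $U$ that is full for $W^Z$. By absorption, every $C$ near $(D',\Gamma)$ satisfies $C\approx D'+\Gamma^\xi\approx D+\Gamma^\xi$ for some $\xi$. Therefore

$$A+C\ \sim\ A+D'+\Gamma^\xi\ =\ A'+D+\Gamma^\xi\ \sim\ A'+C.$$

Cancellation gives $A\sim A'$, and in particular $f(A)=f(A')$.

This defines $\rho$. On the compact space $\bigsqcup_{n\le N}K^n$, pooling is a quotient map onto its image, so $\rho$ is continuous on that image. This proves part 2.

**Scalar features.** Regard each feature (3) as a linear polynomial in $t$, and evaluate it at $t=\delta,2\delta,\dots,(2m+1)\delta$. Pooling these scalars determines the untruncated product modulo $\prod_j(t-j\delta)$.

For $|A|\le N$, that product has bounded degree and bounded coefficients. Its remainder therefore converges uniformly, as $\delta\to0$, to its remainder modulo $t^{2m+1}$. Composing with a continuous extension of $\rho$ proves part 1, with width $(2m+1)w$. ∎

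### A.4 Proof of Theorem 3.6

Suppose that $f$ has no phase. Repeat the preceding proof with $W^Z$ replaced by its subspace of forms that are exact on $U$. This subspace still contains $W_A$ and $W_{A'}$ at the step where that is needed. The maps $g_l$ can now be omitted, so $\vartheta$ is positive. All features (3) are positive for $t>0$, and their logarithms give a sum pooling of the same width.

Conversely, let $\gamma$ be a loop in $U_B$, put $a(\theta)=\int_{\gamma|_{[0,\theta]}}\sigma\in W_B^*$, and suppose $\lambda=a(1)\ne0$. Choose a generic full $\Gamma$. Since $\mathcal N_B=\ker dp$ near $\Gamma$, we have $\Gamma^\xi+B\not\sim\Gamma+B$ for all small $\xi\ne0$. Fix such a $\xi$ of the form $2^{-k}\lambda$.

We claim that $A=\gamma(\theta)$ and $A'=\gamma(\theta')$ satisfy $A+B\not\sim A'+B$ whenever

$$\sum_ia(\theta_i')-\sum_ia(\theta_i)=\xi. \tag{6}$$

If not, Lemma A.4 gives

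$$A+\Gamma^\xi+B\sim A'+\Gamma+B\sim A+\Gamma+B.$$

By absorption and Lemma A.4, every $C$ near $(A,\Gamma)$ satisfies $C+B\sim A+D+B$ for some $D$. Thus $\Gamma^\xi+B+C\sim\Gamma+B+C$ for an open set of $C$. Cancellation contradicts the choice of $\xi$.

Let $K$ be a closed ball containing $\gamma$ and $B$. Given $w$, put $n=(w+\dim W_B+2)^k$. The pairs $\theta,\theta'\in[0,1]^n$ satisfying (6) form a compact set. For each pair, some $C$ gives $f(A+B+C)\ne f(A'+B+C)$, and by analyticity $C$ can be taken in $K$. By compactness, finitely many $C$ separate all the pairs by a common positive gap.

Now let $\phi:K\to\mathbb R^w$ be any continuous map. Apply Lemma A.3 to the periodic map $\theta\mapsto(\phi(\gamma(\theta)),\,a(\theta)-\theta\lambda)$. It gives a pair satisfying (6) with equal sums of $\phi$. Every decoder then errs by at least half the gap, on a multiset whose size is bounded independently of $\phi$. So the sum width on $K$ exceeds every $w$. ∎

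### A.5 Coordinates for Smooth Aggregators

Write $xy$ for $x\oplus y$, and let $L_x(y)=xy$.

**Lemma A.6.** *There is a diffeomorphism $z=(z_1,\dots,z_m)$ from $\mathbb R^m$ onto a real subspace $\mathcal V\subset\mathbb C^m$, defined by requiring some coordinates to be real and the others to be conjugate in pairs, with the following property. Each coordinate has a weight $\chi_j$ and is of one of two types, with conjugate coordinates having the same type.*

- *Multiplicative: $\chi_j=z_j$ and $z_j(xy)=z_j(x)z_j(y)$.*
- *Additive: $\chi_j$ is a monomial, possibly $1$, in earlier multiplicative coordinates, and*

$$z_j(xy)=\chi_j(x)z_j(y)+\chi_j(y)z_j(x)+Q_j(x,y). \tag{7}$$

*Here $Q_j$ is a linear combination of terms $z^\alpha(x)z^\beta(y)$ in earlier coordinates with $\chi^\alpha=\chi^\beta=\chi_j$.*

*Proof.* **Step 1: an idempotent.** Let $M$ be any connected manifold with a smooth commutative monoid law. By the implicit function theorem, its units form an open Lie group. Let $G=\exp\mathfrak g$ be the identity component. We claim that if $G\ne M$, then $\overline G$ contains an idempotent other than $e$.

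The set $\overline G\setminus G$ is nonempty and consists of nonunits, so it is closed under powers. Put

$$\mathfrak k(x)=\ker d_eL_x=\{v\in\mathfrak g:x\exp(tv)=x\text{ for all }t\}.$$

We have $\mathfrak k(x)\subset\mathfrak k(xy)$. Call $x$ *stable* if $\mathfrak k(x^2)=\mathfrak k(x)$. Every element has a stable power. Choose a stable $x\in\overline G\setminus G$ for which $\mathfrak k=\mathfrak k(x)$ has least dimension. Let $H=\exp\mathfrak k$, and let $\mathfrak p$ be a complement of $\mathfrak k$.

The map $v\mapsto x^2\exp v$ on $\mathfrak p$ is an immersion at $0$. Let $\pi$ be a smooth local left inverse, and put $\kappa(y)=\pi(xy)$ for $y$ near $x$. Then $\kappa(x\exp v)=v$, so $\kappa$ is a submersion near $x$.

For $g\in G$ close to $x$, there is a small $v\in\mathfrak p$ with $\kappa(g\exp v)=0$. We can therefore join some $g_0\in G$ to $x$ by a smooth path in $\{\kappa=0\}$. At a point $y\in G$ of this path, $\ker d_y\kappa$ contains $d_eL_y(\mathfrak k)$, and the two spaces have equal dimension. So the path stays in $g_0H$ until it first leaves $G$.

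It follows that $\overline H\setminus G$ is nonempty, and it contains a stable element $p$. By continuity $xp=x$, so $\mathfrak k(p)\subset\mathfrak k$. Minimality gives equality. Hence $pH=\{p\}$, and $p^2=p$ because $p\in\overline H$.

**Step 2: splitting.** We show by induction on dimension that some idempotent $o\in\overline G$ satisfies $oM=oG$. If $G=M$, take $o=e$. Otherwise take $p$ from Step 1.

The image of a smooth retraction of a connected manifold is a closed submanifold, and near the image the retraction is a submersion onto it (Kolář et al., 1993, Theorem 1.13). Thus $pM$ is a connected smooth monoid. It omits $e$, so it has smaller dimension. The map $L_p:M\to pM$ is a submersion at some point of $G$, and by translation at every point of $G$. So $pG$ is the identity component of the units of $pM$. Apply the induction hypothesis to $pM$.

Now let $M=\mathbb R^m$. The abelian Lie group $oM$ is a retract of $M$, so it is contractible and isomorphic to some $(\mathbb R^a,+)$. The surjection $G\to oM$ has a smooth homomorphic section $s$. Since $o\,y\,s(u)=(oy)u$, the map $L_o:M\to oM$ is a submersion. Put $F=\{y:oy=o\}$. Then $(u,y)\mapsto s(u)y$ is an isomorphism $\mathbb R^a\times F\to M$, with inverse $x\mapsto(ox,\,s(ox)^{-1}x)$.

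The factor $\mathbb R^a$ supplies additive coordinates of weight $1$. It remains to treat $F$. There $o$ is absorbing, and it is a limit of the units $s(og)^{-1}g$ as $g\to o$ in $G$.

**Step 3: eigenfunctions.** The map $L_o$ is constant on $F$. So a unit $g$ close enough to $o$ lies in a closed coordinate ball about $o$ on which $\|dL_g\|\le1/2$. Then $g^t\to o$, and every compact set is eventually mapped into this ball by $L_g^t$.

On the ball, $L_g^t$ and its derivatives of each order are $O(2^{-t})$. Indeed, by induction on the order, the chain rule gives $a_{t+1}\le a_t/2+O(4^{-t})$ for their norms.

Let $R_xu=u\circ L_x$ act on smooth complex functions on $F$. Let $I_k$ consist of the functions vanishing to order at least $k$ at $o$. For $u\in I_k$, the chain rule shows that $R_g^tu$ and its derivatives of each order are $O(2^{-kt})$ on compact sets. So if $|\mu|>2^{-k}$, the series $\sum_t\mu^{-t-1}R_g^t$ inverts $\mu-R_g$ on $I_k$. Consequently the generalized $\mu$-eigenspace of $R_g$ maps isomorphically onto the corresponding eigenspace in the finite-dimensional jet space $C^\infty(F)/I_k$.

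The operators $R_x$ commute. These spaces therefore split into joint generalized eigenspaces $V_\chi$, on which every $R_x-\chi(x)$ is nilpotent. A joint eigenvector satisfies $u(x)=\chi(x)u(e)$. Hence $\chi$ is smooth and multiplicative, and $\chi\in V_\chi$. Since each $R_x$ preserves products, $V_\chi V_{\chi'}\subset V_{\chi\chi'}$. The complex cotangent space at $o$ is the direct sum of finitely many spaces $d_oV_\chi$, all with $0<|\chi(g)|\le1/2$.

**Step 4: the law.** Choose a basis of each $d_oV_\chi$ in which all $R_x$ are triangular, and lift it to functions $z_j\in V_\chi$, with weight $\chi_j=\chi$. If $d_o\chi\ne0$, take $\chi$ as the first of these functions. Make real choices for real $\chi$, and conjugate choices for conjugate weights. Order the weights by decreasing $|\chi(g)|$.

The monomials $z^\alpha$ with $|\alpha|<k$ form a basis of the jet space, and $V_\chi\cap I_k=0$ for large $k$. So $V_\chi$ has as a basis the monomials with $\chi^\alpha=\chi$. A nonlinear monomial of weight $\chi_j$ involves only coordinates earlier than $j$.

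The function $z_j(xy)$ is symmetric and lies in $V_{\chi_j}$ in each variable. By triangularity, its coefficient of $z_j(y)$ is $\chi_j(x)$, and no later coordinate occurs.

Suppose $z_j\ne\chi_j$. Then the expansion of $\chi_j$ does not contain $z_j$, because either $d_o\chi_j=0$ or $\chi_j$ is an earlier coordinate. Symmetry now gives (7). The same expansion shows that $\chi_j$ is a product of earlier weights. By induction it is a monomial in earlier multiplicative coordinates.

**Step 5: global coordinates.** The map $z$ on $F$ is a local diffeomorphism at $o$ into the indicated real subspace, with $z(o)=0$. We have $z\circ L_g=P\circ z$ for a polynomial automorphism $P$ of that subspace, whose inverse comes from $g^{-1}$. The identity $z=P^{-t}\circ z\circ L_g^t$ shows that $z$ is an injective local diffeomorphism everywhere.

Since $R_g^t\to0$ on each $V_{\chi_j}$, we have $P^t\to0$ pointwise. The image of $z$ contains a neighborhood of $0$ and is invariant under $P^{-1}$, so $z$ is onto. ∎

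Identify $\mathbb R^m$ with $\mathcal V$. Polynomial identities on $\mathcal V$ hold on $\mathbb C^m$, so the same formulas make $\mathbb C^m$ a commutative monoid. The next two lemmas concern this extension.

**Lemma A.7.** *For each additive coordinate $j$ there is a continuous $\psi_j:\{\chi_j\ne0\}\to\mathbb C$ with $\psi_j(xy)=\psi_j(x)+\psi_j(y)$, such that the following holds. Suppose that $x,y$ have the same multiplicative coordinates, and that $\psi_i(x)=\psi_i(y)$ for every additive $i$ with $\chi_i(x)\ne0$. Then $z_j(x)=z_j(y)$ whenever $\chi_j(x)\ne0$.*

*Proof.* Put $u_i=z_i/\chi_i$. On $\{\chi_j\ne0\}$, (7) expresses $u_j(xy)-u_j(x)-u_j(y)$ as a polynomial in earlier $u_i(x)$ and $u_i(y)$. Induction on $j$ and summation of differences show that $u_j(x^ly)$ is a polynomial in $l\in\mathbb N$, of degree bounded independently of $x$ and $y$.

Define $\psi_j(x)$ as the linear coefficient of $l\mapsto u_j(x^l)$. It is continuous by interpolation. It is additive because $u_j(x^ly^{l'})$ is a polynomial in $(l,l')$, which we may differentiate along $l=l'$ at zero.

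For the last claim, use induction on $j$; only additive $j$ need attention. Let $J=\{i<j:\chi_i(x)\ne0\}$. The coordinates in $J$ of a product depend only on the coordinates in $J$ of its factors. Likewise, $\chi_j$ and $Q_j$ involve only coordinates in $J$. Thus $x^l$ and $y^l$ agree on $J$, and (7) gives

$$u_j(x^l)-u_j(y^l)=l\,\big(u_j(x)-u_j(y)\big).$$

Comparing linear coefficients gives $u_j(x)=u_j(y)$. ∎

**Lemma A.8.** *If $z_j(x_1\cdots x_n)\ne0$, then at most $m-1$ of the factors have $\chi_j=0$.*

*Proof.* Let $D(y)=\{i:z_i(yu)=0\text{ for all }u\}$, so that $D(y)\subset D(xy)$. Suppose $j\notin D(y)$ and $\chi_j(x)=0$. Take the least $i\notin D(y)$ with $\chi_i(x)=0$.

In $z_i(x\cdot yu)$, the coefficient of $z_i(yu)$ is zero. Every other term contains a monomial of weight $\chi_i$ in earlier coordinates of $yu$. One of these coordinates has a weight that vanishes at $x$, so it belongs to $D(y)$ by minimality. Hence $i\in D(xy)$.

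Each factor with $\chi_j=0$ therefore enlarges $D$ of the partial product, while $j$ never enters it. ∎

### A.6 Proof of Theorem 3.9

Let $q$ be the number of conjugate pairs of multiplicative coordinates. Fix $K$, $N$ and $\varepsilon$. For $\delta>0$ and $c=1,\dots,q(m-1)+1$, obtain $x^{(c)}\in\mathbb C^m$ from $x\in\mathcal V$ by adding $\mathrm ic\delta$ to each multiplicative coordinate.

A real coordinate never becomes zero, and a conjugate pair produces a zero for at most one $c$. So for each $x$, at most $q$ values of $c$ produce a zero multiplicative coordinate.

**The case $q=0$.** Use the $m$ complex features $\log z_j(x^{(1)})$ for multiplicative $j$ and $\psi_j(x^{(1)})$ for additive $j$. The logarithms are taken in the upper half-plane. By Lemma A.7, the sums of these features determine the product of the $x^{(1)}$. That product tends uniformly to $f(A)$ as $\delta\to0$, so Lemma A.1 gives sum width at most $2m$.

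For small $\eta>0$, the map $s\mapsto\exp(\eta s)$ is injective on the bounded range of these sums. So the product width is at most $m$.

Finally, if $x^3=e$, then its multiplicative coordinates are real cube roots of $1$, and every $\psi_j(x)$ is zero. Lemma A.7 gives $x=e$.

**The upper bound for $q\ge1$.** For each $c$, evaluate the following features at $x^{(c)}$: every multiplicative coordinate and, for every additive $j$,

$$h_j,\qquad h_j\exp(\operatorname{Re}\psi_j),\qquad h_j\exp(\operatorname{Im}\psi_j),\qquad\text{where }h_j=|\chi_j|\exp(-|\psi_j|).$$

These three are bounded by $|\chi_j|$, so they extend continuously by zero to $\{\chi_j=0\}$. There are at least $2q$ multiplicative coordinates, so the total number of features is at most

$$(3m-4q)\big(q(m-1)+1\big)\le\tfrac9{16}m^2(m-1)+3m-4\le m^3.$$

We claim that for some $\delta$, equal pooled features imply $\|f(A)-f(A')\|<\varepsilon$. Lemma A.1 then completes the upper bound.

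If the claim fails, take counterexamples $A_\delta,A'_\delta$ along a sequence $\delta\to0$, converging as tuples to $A,A'$. Some $z_j$ differs on $f(A)$ and $f(A')$, and by symmetry we may assume $z_j(f(A))\ne0$. By Lemma A.8, at most $m-1$ entries of $A$ have $\chi_j=0$.

For small $\delta$, all other entries of $A_\delta$ satisfy $\chi_j(x^{(c)})\ne0$ for every $c$. The exceptional entries exclude at most $q(m-1)$ values of $c$. Hence for some $c$ we have $\chi_j(x^{(c)})\ne0$ for every $x\in A_\delta$.

For this $c$, let $y$ and $y'$ be the products of the perturbed entries of $A_\delta$ and $A'_\delta$. Equality of the pooled features shows that $y,y'$ have the same multiplicative coordinates. Taking ratios shows that $\psi_i(y)=\psi_i(y')$ whenever $\chi_i(y)\ne0$. Lemma A.7 gives $z_j(y)=z_j(y')$. Letting $\delta\to0$ contradicts the choice of $j$.

**The lower bound for $q\ge1$.** If $x\in\mathcal V$ has nonzero multiplicative coordinates, then $L_x$ is a triangular automorphism of $\mathbb C^m$. It commutes with the conjugation fixing $\mathcal V$, so $x$ is a unit of $\mathcal V$. The converse is clear.

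Thus $G$ is diffeomorphic to $(\mathbb C^*)^q\times\mathbb R^{m-2q}$. It is a connected abelian Lie group that is not simply connected, so it contains a circle subgroup $\gamma:\mathbb R/\mathbb Z\to G$. In particular it contains an element of order three.

Let $K$ be this circle and put $\varepsilon=\frac12\min_\theta\|\gamma(\theta+\frac12)-\gamma(\theta)\|$. Suppose a network has total width at most $N-2$, and pad it with zero features to width $N-2$. Lemma A.3 gives two multisets of size $N$ with the same network output and with targets at least $2\varepsilon$ apart. ∎

### A.7 Proofs of Theorems 4.1 and 4.2

Both proofs use the following observation about a product pooling of width $w$. Let $Y$ be a closed disc. Let $B$ be a multiset such that each feature either vanishes at a point of $B$ or has no zero on $Y$. Features of the second kind have continuous logarithms on $Y$. So for $A$ in $\partial Y$, the pooled product over $A+B$ is determined by a real sum pooling of $A$ of width $2w$.

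*Proof of Theorem 4.1.* Suppose $2^w<n$, and let $Y_j$ be the closed disc of radius $1/3$ about $j$. Two discs $Y_i\ne Y_j$ have the same set of features without zeros. Choose $B$ in $Y_i$, of size at most $w$, containing a zero of every other feature. The observation applies to $Y_j$.

Parametrize $\partial Y_j$ by $\theta\in\mathbb R/\mathbb Z$. There $g_i=\exp(2\pi\mathrm i\nu\theta+u(\theta))$, with $\nu=(i-j)^2$ and $u$ continuous and periodic. Write $\nu$ as $2^{k-1}$ times an odd number. Apply Lemma A.3 to the logarithms together with $u$. It gives $A,A'$ of size $(2w+4)^k$ such that $A+B$ and $A'+B$ have equal pooled products, while

$$f^i(A'+B)=-f^i(A+B).$$

The function $g_i$ has no zero on $Y_i\cup\partial Y_j$. So the sizes are bounded above, and the gap is bounded below, independently of the features. ∎

*Proof of Theorem 4.2.* Let $Y_i=\{|z|\le1\}\times\{3\cdot2^{-i-1}\}$, which $\pi$ maps identically onto disc $i$. The set of features without zeros on $Y_1\cup\dots\cup Y_i$ decreases with $i$. It is therefore unchanged at some step $i\le w+1$.

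Choose at most $w$ points $B$ in earlier discs so that the observation applies to $Y_i$. Lemma A.3 gives two multisets of size at most $3w+2$ with equal pooled products. Their targets are $(i,z)$ and $(i,-z)$ with $|z|=1$, which are at distance $2^{1-i}\ge2^{-w}$. Hence no width $w$ attains every accuracy. ∎
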